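# Stability of shaped wave patterns without knowledge of the kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape control of Löber, Martens and Engel makes a reaction-diffusion wave follow a prescribed moving curve, and it can be computed without knowing the kinetics. We ask whether its stability can also be decided without them. We consider stable fronts and pulses, time-periodic protocols in a periodic box, and the version of the control that realizes its target exactly. If all species have the same diffusion coefficient $D$ and $c^2+4D\mu>v_e^2$, the leading Floquet exponent tends to $(c^2-v_*^2)/4D$ as the wave becomes thin. Here $c$ is the free wave speed, $\mu$ is the decay rate of the rest states, $v_*$ is the least root-mean-square speed of a bead sliding on the moving curve, and $v_e$ depends on the protocol alone. The threshold $v_e$ is optimal, and no comparison principle is assumed. For equal diffusion, every thin pattern held at rest is therefore unstable, while spinning can stabilize it. For two species with unequal diffusion, we construct two kinetics with the same wave and opposite stability.

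## I. Introduction

An open-loop control never observes the pattern it acts on, so the medium itself has to remove any error. Löber, Martens and Engel [1] constructed such a control for the shape of traveling waves in reaction-diffusion (RD) systems. It uses only the one-dimensional wave profile, its speed and the diffusion coefficients. They discussed stability qualitatively. The linearized equation contains the Jacobian of the kinetics, which is exactly the information their method avoids. This raises the question whether the data that suffice to design the control also suffice to predict its stability.

Löber [2] analyzed stability in one dimension, at the level of a reduced equation of motion. For a single species driven at constant speed $V$, that equation gives the growth rate $c(c-V)/2D$. Controlled spots were tested numerically in [3].

Two other lines of work are close to ours. For a scalar equation with a habitat moving along a line, motion lowers the growth rate by $V^2/4D$, and exponentially small tails can couple distant regions [4,5]. For small diffusion and slow periodic coefficients, principal eigenvalues converge to critical values of Hamilton-Jacobi equations. This was proved for scalar equations in [6] and for symmetric cooperative systems in [7]. Those proofs use the maximum principle and coefficients that vary on the large scale. Here the coefficients concentrate on a moving curve, and there is in general neither a maximum principle nor a positive eigenfunction. We replace these tools by a positivity property of the trace of the period map, which appears once the motion along the curve is held fixed.

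Sec. II defines the controlled wave and its growth rate. Sec. III states the stability criterion, and Sec. IV applies it to resting and rotating patterns. Sec. V treats unequal diffusion, and Sec. VI concludes. The criterion is proved in the appendices.

## II. The controlled wave and its growth rate

We consider $n$ species in a periodic box $\mathbb T$ of dimension $d\ge2$,

$$
\varepsilon\partial_tu=\varepsilon^2\mathcal D\Delta u+R(u)+f(x,t). \tag{1}
$$

The kinetics $R$ is smooth, and $\varepsilon$ is the ratio of wave width to pattern size. The control $f$ need not be small. Except in Sec. V, $\mathcal D=D\mathbf 1$.

Let $U$ be a front or pulse with speed $c>0$,

$$
\mathcal DU''+cU'+R(U)=0,\qquad U(\pm\infty)=u_\pm .
$$

Let $A(z)$ be the Jacobian of $R$ at $U(z)$. Throughout, the wave is assumed to be stable in the following sense.

* The largest real part $-\mu_\pm$ of the eigenvalues of $A(\pm\infty)$ is negative. We set $\mu=\min\mu_\pm$.
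* Zero is an algebraically simple eigenvalue of $\mathcal L=\mathcal D\partial_z^2+c\partial_z+A$. The remaining spectrum lies in a half-plane $\operatorname{Re}\lambda\le-\delta_0<0$.

A *protocol* is a smooth $T$-periodic family of connected hypersurfaces $\Gamma_t=\{\rho(\cdot,t)=0\}$. Here $\rho$ is smooth on $\mathbb T\times\mathbb R$ and $T$-periodic. For some $r_0>0$, the set $\{|\rho|\le r_0\}$ is a tubular neighborhood in which $\rho$ is the signed distance. The target $u_d=U(\rho/\varepsilon)$ solves Eq. (1) exactly if

$$
f=(c+\partial_t\rho-\varepsilon\Delta\rho\,\mathcal D)\,U'(\rho/\varepsilon)+(1-|\nabla\rho|^2)\,\mathcal DU''(\rho/\varepsilon). \tag{2}
$$

Near $\Gamma_t$, $-\partial_t\rho$ is the normal velocity $c_n$, and for $d=2$ we have $\Delta\rho=\kappa/(1+\kappa\rho)$. The last term is exponentially small. Thus Eq. (2) is the control $(c-c_n-\varepsilon\mathcal D\kappa)U'$ of [1] with an $O(\varepsilon^2)$ correction. It does not contain $R$.

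Small deviations from the target obey

$$
\partial_tw=\varepsilon\mathcal D\Delta w+\varepsilon^{-1}A(\rho/\varepsilon)w. \tag{3}
$$

Let $Z$ be the period map of Eq. (3) and $r(Z)$ its spectral radius. The growth rate in the time unit of the kinetics is

$$
\lambda_\varepsilon=\frac{\varepsilon}{T}\log r(Z).
$$

For fixed $\varepsilon$, the target is an asymptotically stable solution of Eq. (1) if $\lambda_\varepsilon<0$ and an unstable one if $\lambda_\varepsilon>0$ [8]. We call a protocol *stable* or *unstable* if the respective inequality holds for all sufficiently small $\varepsilon$.

## III. Stability of arbitrary wave patterns

A *loop* is a closed $H^1$ path $x:[0,kT]\to\mathbb T$, with any integer $k\ge1$. Brackets denote its time average. Think of a bead that slides freely on the moving surface, and define

$$
v_*^2=\inf\big\{\langle|\dot x|^2\rangle:\ x\text{ a loop with }x(t)\in\Gamma_t\text{ for all }t\big\}.
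$$

This is a minimal average action in the sense of Mather [9]. If the bead may leave the surface at a price, the corresponding quantity is

$$
E(\beta_+,\beta_-)=\inf_{\text{loops}}\big\langle|\dot x|^2+\beta_+1_{\rho>0}+\beta_-1_{\rho<0}\big\rangle .
$$

Write $E(\beta)=E(\beta,\beta)$. This function is nondecreasing and at most $v_*^2$. The *escape speed* $v_e$ is defined by

$$
v_e^2=\inf\{\beta\ge0:\ E(\beta)=v_*^2\}.
$$

It is finite (Appendix A). Both $v_*$ and $v_e$ depend on the protocol alone.

**Theorem 1.** *Let $\mathcal D=D\mathbf 1$, let the wave and the protocol be as in Sec. II, and set $\beta_\pm=c^2+4D\mu_\pm$.*

*(a) For any number of species,*

$$
\limsup_{\varepsilon\to0}\lambda_\varepsilon\le\frac{c^2-E(\beta_+,\beta_-)}{4D}. \tag{4}
$$

*(b) For any number of species, if $c^2+4D\mu>v_e^2$, then*

$$
\lim_{\varepsilon\to0}\lambda_\varepsilon=\frac{c^2-v_*^2}{4D}. \tag{5}
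$$

*(c) For a single species, $\lambda_\varepsilon$ converges to the right-hand side of Eq. (4) for every protocol.*

Under the condition in (b), the pattern is unstable if a bead can ride it with root-mean-square speed below $c$, and it is stable if $v_*>c$. If $v_e\le c$, the condition holds for every admissible kinetics.

The threshold in (b) cannot be lowered. Given $c$ and $\mu$ with $c^2+4D\mu<v_e^2$, choose a profile with $U'<0$ whose tails are pure exponentials solving $Dw''+cw'=\mu w$. Define a scalar kinetics by $R(U)=-DU''-cU'$. This monotone front is stable [10] and has $\mu_\pm=\mu$. By (c), its limiting growth rate strictly exceeds the value in Eq. (5).

A plane wave driven at constant speed $V$ explains the form of Eq. (5). In the comoving frame, $e^{(c-V)z/2D}U'(z)$ solves the linearized equation with growth rate $(c^2-V^2)/4D$. The rate found in [2] is the tangent of this parabola at $V=c$. On a curved pattern an error can also diffuse along the wave. Theorem 1 says that tangential and normal motion have the same cost, and that the error takes the cheapest route.

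## IV. Stabilizing a pattern by motion

For a stationary protocol $v_*=v_e=0$. Hence, with equal diffusion, **every shape held at rest is unstable, with limiting rate $c^2/4D$ for every admissible kinetics.** Motion can remove this instability.

**Corollary.** *In the setting of Theorem 1, run a protocol at tempo $\Omega>0$, that is, replace $\Gamma_t$ by $\Gamma_{\Omega t}$. Let $v_*$ and $v_e$ refer to $\Omega=1$.*

*(i) If each point lies on $\Gamma_t$ only for a null set of times, the protocol is stable for every sufficiently large $\Omega$.*

*(ii) If $v_*>0$ and $1+4D\mu/c^2>(v_e/v_*)^2$, it is unstable for $\Omega<c/v_*$ and stable for $\Omega>c/v_*$.*

*Proof.* Let $\beta=c^2+4D\mu$. At tempo $\Omega$, the quantity $E(\beta)$ becomes

$$
E_\Omega=\inf\langle\Omega^2|\dot x|^2+\beta1_{\rho\ne0}\rangle ,
$$

which is nondecreasing in $\Omega$. The speeds $v_*$ and $v_e$ are multiplied by $\Omega$.

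For (i), bound $E_\Omega$ from below by the minimum over all paths on $[0,T]$. As $\Omega\to\infty$, the minimizers converge uniformly, along subsequences, to constant paths. Fatou's lemma gives $\liminf E_\Omega\ge\beta>c^2$, and Eq. (4) applies.

For (ii), Eq. (5) holds up to some tempo larger than $c/v_*$. Beyond that tempo, use monotonicity and Eq. (4). ∎

For the Schlögl model $R=-u(u-a)(u-1)$ with $D=1$ and $0<a<1/2$, the inequality in (ii) reads $(1+2a)/(1-2a)>v_e/v_*$. For any given protocol with $v_*>0$, it holds when $a$ is close to $1/2$.

For rigid rotation, $v_*$ is explicit.

**Theorem 2.** *Let a smooth simple closed plane curve $\gamma(s)$, parametrized by arclength and enclosing the area $\mathcal A$, rotate about the origin with unit angular velocity. Then $v_*$ is the largest $\ell\in[0,\min|\gamma|]$ for which*

$$
\oint\sqrt{|\gamma|^2-\ell^2}\,ds\ge2\mathcal A. \tag{6}
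$$

*It is positive unless the curve passes through the origin or is a circle centered there.*

*Proof.* Orient the curve so that $\oint\gamma\times\gamma'\,ds=2\mathcal A$. Then Eq. (6) holds at $\ell=0$, with equality only for centered circles. This shows that $\ell$ exists and gives the assertion about its positivity.

A bead at position $s(t)$ satisfies

$$
|\dot x|^2-\ell^2=\dot s^2+2\dot s\,\gamma\times\gamma'+|\gamma|^2-\ell^2\ge2|\dot s|\sqrt{|\gamma|^2-\ell^2}+2\dot s\,\gamma\times\gamma'. \tag{7}
$$

A loop makes an integer number of turns along the curve. By Eq. (6), the right-hand side has a nonnegative integral, so $v_*\ge\ell$.

If $\ell=\min|\gamma|$, a bead fixed at the nearest point has speed $\ell$. Otherwise Eq. (6) is an equality, and the bead with $\dot s=-\sqrt{|\gamma|^2-\ell^2}$ has mean square speed $\ell^2$ over each turn. Long pieces of this path can be closed to loops at bounded cost. ∎

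By part (i) of the Corollary, fast spinning stabilizes every real-analytic simple closed curve other than these two exceptions, in a box large enough to contain the motion. Under the hypothesis of part (ii), the critical angular velocity is $c/\ell$.

As an example, take the flower $r=50+40\cos5\varphi$ from [1]. At $\ell=10$ the integral in Eq. (6) is at least $10\int_{10}^{90}(r-10)\,dr=32000$, while $2\mathcal A=6600\pi$. Hence $v_*=10$, and the cheapest bead sits between two petals.

A one-dimensional test along normal trajectories gives the wrong threshold. Suppose $\gamma\times\gamma'>0$ and $\ell>0$. A bead moving normally has $\dot s=-\gamma\times\gamma'$, and Eq. (7) is strict near the maximum of $|\gamma|$. Under the hypothesis of (ii), there is therefore an interval of tempos for which the pattern is unstable although the root-mean-square speed along every normal trajectory exceeds $c$.

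## V. Unequal diffusion coefficients

**Theorem 3.** *Let $\mathcal D=\operatorname{diag}(D_1,D_2)$ with positive $D_1\ne D_2$. For every sufficiently small $c>0$ there are two kinetics with the same stable front $U$ of speed $c$, and hence the same control (2), such that every stationary protocol is stable for one and unstable for the other.*

*Proof.* Let $Y=1/(1+e^z)$ and $q=1-2Y$, so that $Y''=-qY'$ and $q'=(1-q^2)/2$. For $s=\pm1/2$ define

$$
b_1=\frac{1+sq}{D_1},\quad b_2=\frac{1-sq}{D_2},\quad k_1=\frac{1-\frac32sq(1-q^2)}{b_1},\quad k_2=\frac1{b_2}.
$$

Regard the $k_i$ as positive functions of $Y\in[0,1]$ and extend them smoothly. For $j\ne i$ set

$$
R_i(u)=R_i^0(u_i)+k_i(u_i)(u_j-u_i),\qquad R_i^0(y)=y(1-y)\big(c+D_i(2y-1)\big).
$$

For both values of $s$, $U=(Y,Y)$ is a front with speed $c$. It is monotone, $A$ has positive off-diagonal entries, and the rest states are stable for $0\le c<\min D_i$. Such a front has a simple zero eigenvalue and a spectral gap [10].

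At $c=0$, substitution shows that $Y'(b_1,b_2)$ is the adjoint zero mode. The matrix $A$ depends on $c$ only through the term $cq\mathbf 1$. The leading eigenvalue of $\mathcal D\partial_z^2+A$ is therefore

$$
\sigma=cs\Big(\frac1{D_1}-\frac1{D_2}\Big)\frac{\int q^2Y'^2\,dz}{\int(b_1+b_2)Y'^2\,dz}+O(c^2).
$$

It has opposite signs for the two kinetics. Its eigenfunction $\psi$ is positive and decays exponentially.

Put $v=\psi(\rho/\varepsilon)-\eta\operatorname{sgn}(\sigma)(1,1)$. Uniformly as $\varepsilon\to0$,

$$
\operatorname{sgn}(\sigma)\big[(\varepsilon^2\mathcal D\Delta+A-\tfrac\sigma2)v\big]_i=\tfrac{|\sigma|}2\psi_i+\eta\big(\tfrac\sigma2-(R_i^0)'(Y)\big)+o(1).
$$

For small $c$, the coefficient of $\eta$ has positive limits as $z\to\pm\infty$. So the whole expression is positive if first $\eta$ and then $\varepsilon$ is small.

If $\sigma<0$, then $e^{\sigma t/2\varepsilon}v$ is a positive supersolution of Eq. (3), and $\lambda_\varepsilon\le\sigma/2$. If $\sigma>0$, it is a subsolution that is positive somewhere, and $\lambda_\varepsilon\ge\sigma/2$. ∎

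## VI. Conclusions

For equal diffusion and $c^2+4D\mu>v_e^2$, the limiting growth rate of a thin shaped wave is determined by $c$, $D$ and the geometry of the protocol. Neither hypothesis can be dropped. When the inequality fails, we have determined the rate for a single species, but have only an upper bound for systems.

These results concern local stability of the exact target. We do not claim a basin of attraction that is uniform in $\varepsilon$. Errors can grow strongly during the slow parts of a stable protocol, which is why the $O(\varepsilon^2)$ correction in Eq. (2) is kept. Conversely, a wave that leaves an unstable target may settle slightly behind it, as in [2]. Instability of stationary targets is thus compatible with the simulations in [1].

## Appendix A: The bead problem

Fix penalties $\beta_\pm$, either both finite or both infinite. In the second case all points and paths lie on $\Gamma$, and $E=v_*^2$. For a path on any time interval let

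$$
J(x)=\int\big(|\dot x|^2+\beta_+1_{\rho>0}+\beta_-1_{\rho<0}-E\big)\,dt .
$$

We write $[\Phi]$ for the value of a function $\Phi(x,t)$ at the end of a path minus its value at the start. The construction of $\Phi$ below is the usual one of weak KAM theory [11], adapted to a discontinuous Lagrangian.

**Lemma A.**

*(i) There is a Lipschitz, $T$-periodic $\Phi$ with $J\ge[\Phi]$ on all paths.*

*(ii) The speed $v_e$ is finite.*

*(iii) For every $\delta>0$ there are smooth loops on $\Gamma$, with arbitrarily many periods, such that $\int(|\dot x|^2-v_*^2)\,dt\le\delta$.*

*Proof.* Let $\Psi_{s,t}$ be the flow, from time $s$ to time $t$, of a smooth periodic vector field that equals $-\partial_t\rho\,\nabla\rho$ near $\Gamma$. It preserves the sign of $\rho$. Since $\Gamma_t$ is connected, two admissible points with $0<t'-t\le2T$ can be joined at speed at most $C(1+|x'-x|/(t'-t))$. Every path can thus be closed at bounded cost. As $J\ge0$ on loops, $J\ge-C$ on all paths.

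Consider a path with $J\le1$ that ends at $(x,t)$. By the last bound, its kinetic energy during the final period is bounded. For small $r$ put

$$
\vartheta(s)=s-2r(s-t+T)_+/T,\qquad \tilde x(\vartheta(s))=\Psi_{s,\vartheta(s)}x(s).
$$

This preserves the sign of $\rho$ and changes the velocity by $O(r)(1+|\dot x|)$ during the final period. So $J$ changes by $O(r)$. The new path ends at time $t-2r$ and can be continued at bounded speed to any admissible $(x',t')$ within distance $r$ of $(x,t)$. Hence *moving the endpoint by $r$ costs at most $Cr$*. If the path lasts at least one period, its start is unchanged.

(i) Let $\Phi(x,t)$ be the infimum of $J$ over all paths ending at $(x,t)$. Then $-C\le\Phi\le0$, and concatenation gives $J\ge[\Phi]$. The endpoint estimate shows that $\Phi$ is Lipschitz.

(ii) Take $\Phi$ for infinite penalties and extend it to a periodic function on $\mathbb T\times\mathbb R$ with Lipschitz constant $L$. Along any path,

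$$
\frac{d\Phi}{dt}\le L(1+|\dot x|)\le|\dot x|^2+L+L^2/4 .
$$

At almost every time with $x(t)\in\Gamma_t$, the path and its normal projection onto $\Gamma$ have the same velocity and the same $d\Phi/dt$. At these times $d\Phi/dt\le|\dot x|^2-v_*^2$. Integration over a loop gives $E(\beta)\ge v_*^2$ for $\beta=v_*^2+L+L^2/4$.

(iii) Choose $N$ so that among any $N+1$ points of $\mathbb T$, two are within distance $r$. Take a loop on $\Gamma$ with $k$ periods and $J\le k\delta/N$, and run it $N$ times. The excess $J-[\Phi]$ is nonnegative and additive, so some block of $N$ periods has excess at most $\delta$. This block contains a piece lasting a whole number of periods whose endpoints are within distance $r$. Closing it gives a loop with $J\le\delta+Cr$. Since $\delta$ and $r$ are arbitrary, smoothing and repeating such loops proves the claim. ∎

## Appendix B: From the linearized system to the action

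From here on we rescale space so that $D=1$, and put $\sigma=c^2/4$ and $a=\sup|A|$. Let $K_\tau(z',z)$ be the kernel of $e^{\tau\mathcal M}$, where $\mathcal M=\partial_z^2+A$. Let $g_\tau$ be the one-dimensional heat kernel, so that $|K_\tau(z',z)|\le e^{a\tau}g_\tau(z'-z)$. For kernels we use the norm

$$
\|K\|=\sup_{z'}\int|K(z',z)|\,dz,
$$

which is equivalent to the operator norm on $L^\infty$.

**Lemma B1.** *There are real, exponentially decaying $\psi,\psi^\dagger$ with $\int\psi^\dagger\cdot\psi=1$ such that $P=\psi\otimes\psi^\dagger$ is the spectral projection of $\mathcal M$ at $\sigma$, and $\|e^{-\sigma\tau}K_\tau-P\|\to0$ as $\tau\to\infty$. For each $\theta>0$ and all large $\tau$,*

$$
|K_\tau(z',z)|\le e^{(\sigma+\theta)\tau+\theta(z'-z)^2/\tau}g_\tau(z'-z). \tag{B1}
$$

*Proof.* For real $p$ let $\mathcal M_p=e^{-pz}\mathcal Me^{pz}$. The spatial exponents of $\mathcal M-\lambda$ at infinity are $\pm\sqrt{\lambda-\alpha}$, where $\alpha$ is an eigenvalue of $A(\pm\infty)$. If $\operatorname{Re}\lambda>p^2-\mu$, their real parts exceed $|p|$ in modulus. By exponential dichotomies [12], the spectra of $\mathcal M_p$ and $\mathcal M$ in this half-plane consist of the same eigenvalues with the same multiplicities. This holds in $L^2$ and in the bounded uniformly continuous functions.

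Since $\mathcal M_{c/2}=\mathcal L+\sigma$, the number $\sigma$ is a simple leading eigenvalue of $\mathcal M$, followed by a gap. The semigroup is analytic, so the first assertion follows.

For Eq. (B1) we use Davies' method of exponential weights [13]. The spectral bound of $\mathcal M_p$ is at most $\sigma+p^2$. Smoothing for one time unit at each end gives, for $\tau\ge2$,

$$
|K_\tau(z',z)|\le C_p\,e^{(\sigma+p^2+\theta/2)\tau+p(z'-z)}.
$$

Let $p_*=(z-z')/2\tau$. If $4\theta p_*^2\le a$, choose $p$ from a fixed finite set with $(p-p_*)^2\le\theta/4$. This gives Eq. (B1) for large $\tau$. If $4\theta p_*^2>a$, use $|K_\tau|\le e^{a\tau}g_\tau$. ∎

Lift Eq. (3) to $\mathbb R^d$. By the Feynman-Kac formula, its kernel from $(x,t)$ to $(x',t')$ is $H_{t'-t}(x'-x)\,B$, where

$$
H_t(x)=(4\pi\varepsilon t)^{-d/2}e^{-|x|^2/4\varepsilon t}.
$$

The matrix $B$ is the Brownian bridge average of the time-ordered exponential of $\varepsilon^{-1}\int A(\rho/\varepsilon)\,dt$. In particular $|B|\le e^{a(t'-t)/\varepsilon}$. The kernel $G$ on $\mathbb T$ is the sum over the lifts of $x'$.

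Consider one *step* $t'=t+\varepsilon\tau$, with $\tau$ in a compact subset of $(0,\infty)$. Put $\zeta=(x'-x)/\varepsilon$, $z=\rho(x,t)/\varepsilon$ and $z'=\rho(x',t')/\varepsilon$. The bridge is $x+\varepsilon(s\zeta/\tau+b_s)$ for $0\le s\le\tau$, where $b$ is a bridge from $0$ to $0$ with diffusion coefficient one. Along it, Taylor's formula gives

$$
\rho/\varepsilon=z+\frac s\tau(z'-z)+\nabla\rho(x,t)\cdot b_s+O\big(\varepsilon(1+|\zeta|^2+|b_s|^2)\big).
$$

If $|\rho(x,t)|\le r_0$, then $|\nabla\rho|=1$ and $\nabla\rho\cdot b$ is a one-dimensional bridge. Since $A$ is Lipschitz,

$$
B=\frac{K_\tau(z',z)}{g_\tau(z'-z)}+O\big(\varepsilon(1+|\zeta|^2)\big). \tag{B2}
$$

If instead $\pm\rho(x,t)\ge\eta>0$ and $\zeta$ is bounded, then $B\to e^{\tau A(\pm\infty)}$ uniformly.

Let $m=\sigma$ on $\Gamma$ and $m=-\mu_\pm$ where $\pm\rho>0$. Define the action

$$
S(x',t';x,t)=\max\int_t^{t'}\big(m-\tfrac14|\dot x|^2\big)\,ds
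$$

over paths from $x$ to $x'$. The maximum exists because $m$ is upper semicontinuous. The next lemma follows the large-deviation approach of Freidlin [14].

**Lemma B2.** *For fixed $t<t'$ and $(x_\varepsilon,x_\varepsilon')\to(x,x')$,*

$$
\limsup_{\varepsilon\to0}\varepsilon\log|G(x'_\varepsilon,t';x_\varepsilon,t)|\le S(x',t';x,t).
$$

*Proof.* Fix a continuous periodic $q\ge m$ and $0<\theta<1/8$. We claim that if $\tau_1$ is large, $\tau\in[\tau_1,\tau_1+1]$ and $\varepsilon$ is small, every step satisfies

$$
|B|\le\exp\big(\tau(q(x,t)+\theta)+\theta|\zeta|^2/\tau\big).
$$

For large $|\zeta|/\tau$ this follows from $|B|\le e^{a\tau}$. For the remaining steps choose $\eta\le r_0$ with $q\ge\sigma-\theta/2$ on $\{|\rho|\le\eta\}$. On this set, use Eq. (B2), Eq. (B1) with a smaller $\theta$, and $|z'-z|\le C(|\zeta|+\tau)$. Outside it, use $B\to e^{\tau A(\pm\infty)}$.

Divide $[t,t']$ into such steps and multiply the bounds. The factor $e^{\theta|\zeta|^2/\tau}$ changes the diffusion coefficient to $\varepsilon/(1-4\theta)$. The change of normalization is at most $e^{\theta\tau}$ per step when $\tau_1$ is large. What remains is a heat kernel times a bridge average of $\exp(\varepsilon^{-1}\Sigma)$, where $\Sigma$ is a Riemann sum for $\int(q+2\theta)\,ds$.

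These sums are bounded and converge to the integral along uniformly convergent sequences of paths. Schilder's theorem and Varadhan's lemma [15] therefore bound the limit superior by

$$
\max\int\big(q+2\theta-\tfrac14(1-4\theta)|\dot x|^2\big)\,ds .
$$

The Gaussian factor makes all but finitely many lifts negligible. Finally let $q\downarrow m$ and $\theta\downarrow0$. The maximizers are bounded in $H^1$, and passing to a weak limit shows that the maxima tend to $S$. ∎

*Proof of Theorem 1(a).* Let $\bar\Lambda$ be the right-hand side of Eq. (4). Since $-\mu_\pm=(c^2-\beta_\pm)/4$, Lemma A(i) gives $S\le\bar\Lambda(t'-t)+C$. By Lemma B2 and compactness, for each $k$ and all small $\varepsilon$,

$$
r(Z)^k\le\|Z^k\|\le e^{(\bar\Lambda kT+C+1)/\varepsilon}.
$$

Let $\varepsilon\to0$ and then $k\to\infty$. ∎

## Appendix C: A lower bound without a comparison principle

We prove Theorem 1(b). Put $\Lambda=(c^2-v_*^2)/4$. Part (a) gives $\limsup\lambda_\varepsilon\le\Lambda$. For the converse, Lidskii's theorem and Weyl's inequality [16] give, for $k\ge3$,

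$$
|\operatorname{tr}Z^k|\le r(Z)^{k-2}\|Z\|_{\rm HS}^2\le r(Z)^{k-2}e^{C/\varepsilon}. \tag{C1}
$$

It therefore suffices to find arbitrarily large $k$ such that

$$
\liminf_{\varepsilon\to0}\varepsilon\log|\operatorname{tr}Z^k|\ge\Lambda kT-1. \tag{C2}
$$

The parameters are chosen in the following order:

1. a small $\theta_0$, depending only on $P$;
2. $\tau_0$ such that $\hat K=e^{-\sigma\tau}K_\tau$ satisfies $\|\hat K-P\|\le\theta_0$ for $\tau\ge\tau_0$;
3. a large $Q$;
4. a small $h\le\min(1,r_0/Q)$ that divides $T$;
5. $k$, and finally a small $\varepsilon$.

Constants $C$ may depend on $\tau_0$ and $Q$, but not on $h$, $k$ or $\varepsilon$.

Divide time into *windows* of length $h$. Divide each window into $N=h/\varepsilon\tau$ steps, with $\tau\in[\tau_0,\tau_0+1]$. The trace is an integral over closed chains of $M=kT/\varepsilon\tau$ nodes $x_j$ at the times $t_j=j\varepsilon\tau$. Near $\Gamma$ write

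$$
x_j=y_j+\varepsilon z_j\mathbf n_j,\qquad y_j\in\Gamma_{t_j},\qquad \nu_j=(y_{j+1}-y_j)/\varepsilon,
$$

where $\mathbf n_j$ is the normal at the foot point $y_j$.

### 1. Removing irregular chains

Call a lifted chain *regular* in a window if

* its first node has $|\rho|\le h$;
* all its nodes have $|\rho|\le Qh$;
* $\sum|\nu_j|^2\le QN$.

Split the kernel of the window accordingly, $G=G^{\rm reg}+G^{\rm irr}$.

Let $\beta=c^2+4\mu$ and fix $\beta'\in(v_e^2,\beta)$. Take $\Phi$ from Lemma A for the penalty $\beta'$ and set $\phi=-\Phi/4$. Since $E(\beta')=v_*^2$, every path across a window satisfies

$$
\int\big(m-\tfrac14|\dot x|^2\big)\,dt\le\Lambda h+[\phi]-\frac{\beta-\beta'}4\int1_{\rho\ne0}\,dt. \tag{C3}
$$

Lemma B2 gives $|G|\le e^{(\Lambda h+[\phi]+o(1))/\varepsilon}$ uniformly. We claim that for some $\delta_1>0$, independent of $k$,

$$
|G^{\rm irr}|\le e^{(\Lambda h+[\phi]-\delta_1)/\varepsilon}. \tag{C4}
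$$

Suppose the first node has $|\rho|\ge h$. A maximizing path then spends a positive time off $\Gamma$, so Eq. (C3) gives $S<\Lambda h+[\phi]$. Lemma B2 and compactness give the bound in Eq. (C4) for the whole kernel $G$. There are only finitely many windows modulo $T$.

Suppose the first node has $|\rho|\le h$, and let $Q_1$ be a large number. If $\sum|\zeta_j|^2\le Q_1N$, the chain has length at most $h\sqrt{Q_1}/\tau$. It is then regular, provided $Q$ is large in terms of $Q_1$. So the indicator of the irregular chains is at most $\exp[(\sum|\zeta_j|^2-Q_1N)/8\tau]$. Using $|B|\le e^{a\tau}$, we bound their contribution by

$$
e^{ah/\varepsilon}\,2^{dN/2}e^{-Q_1N/8\tau}H_{2h}(x'-x),
$$

summed over lifts. If $L$ is the Lipschitz constant of $\phi$, then

$$
[\phi]\ge-(L+2L^2)h-|x'-x|^2/8h .
$$

A large $Q_1$, independent of $h$, therefore gives Eq. (C4).

The terms $[\phi]$ cancel around a closed chain. Hence

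$$
|\operatorname{tr}Z^k-I|\le e^{(\Lambda kT-\delta_1+o(1))/\varepsilon}, \tag{C5}
$$

where $I$ is the integral over chains that are regular in every window. For these chains $|y_{j+1}-y_j|=O(\sqrt\varepsilon)$, so the lift of each step is unique.

### 2. Fixing the foot points

Fix the foot points of a regular closed chain and put

$$
e_j=\varepsilon(1+|\nu_{j-1}|^2+|\nu_j|^2).
$$

The sum of any $N$ consecutive $e_j$ is at most $Ch$. Expanding $\zeta_j=\nu_j+z_{j+1}\mathbf n_{j+1}-z_j\mathbf n_j$ and summing cyclically gives

$$
\sum|\zeta_j|^2=\sum\Big(|\nu_j|^2+(z_{j+1}-z_j)^2+z_jz_{j+1}|\mathbf n_{j+1}-\mathbf n_j|^2+2z_j\mathbf n_j\cdot(\nu_{j-1}-\nu_j)\Big).
$$

Expand $\rho(y_{j\pm1},t_{j\pm1})=0$ about $(y_j,t_j)$. Both $\mathbf n_j\cdot\nu_j$ and $\mathbf n_j\cdot\nu_{j-1}$ equal $-\tau\partial_t\rho+O(e_j)$. Also $|\mathbf n_{j+1}-\mathbf n_j|^2\le C\varepsilon e_j$. The last two terms of the summand are thus $O(e_j|z_j|)$.

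The volume element is $dx_j=\varepsilon e^{O(\varepsilon|z_j|)}dz_j\,dy_j$. The error in Eq. (B2) is $O(e_j)(1+|z_{j+1}-z_j|^2)$. Consequently

$$
I=e^{\sigma kT/\varepsilon}\int\Theta(y)\prod_j\frac{e^{-|\nu_j|^2/4\tau}\,dy_j}{(4\pi\varepsilon^2\tau)^{(d-1)/2}},\qquad \Theta(y)=\operatorname{tr}(F_{M-1}\cdots F_0). \tag{C6}
$$

The integral runs over foot points with $\sum|\nu_j|^2\le QN$ in each window. The $F_j$ are real one-dimensional kernels,

$$
F_j(z',z)=\big[\hat K(z',z)+O(e_j)(1+|z'-z|^2)g_\tau(z'-z)\big]\chi_{j+1}(z')\chi_j(z)\,e^{\omega_j(z',z)}, \tag{C7}
$$

with $|\omega_j|\le C_0e_j|z|$. The cutoff $\chi_j$ is the indicator of $|z|\le h/\varepsilon$ at the start of a window, and of $|z|\le Qh/\varepsilon$ otherwise.

The factor $e^{\omega_j}$ need not be close to one. To control it, let $\gamma_j$ be the periodic solution of

$$
\gamma_{j+1}=(1-1/N)\gamma_j+C_0e_j .
$$

Summing the geometric series in blocks of $N$ terms gives $0\le\gamma_j\le Ch$. Replace $F_j$ by

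$$
\tilde F_j=e^{-\gamma_{j+1}|z'|}F_j\,e^{\gamma_j|z|}.
$$

This leaves $\Theta$ unchanged. Because $|z|\le Q\tau N$ on the support, the new exponent satisfies

$$
-Ch(|z|+|z'|)\le\tilde\omega_j\le\gamma_{j+1}(|z|-|z'|)+\gamma_j|z|/N\le Ch(1+|z'-z|).
$$

Let $\Xi=\chi_{j+1}\chi_j\min(1,e^{\tilde\omega_j})$. The upper bound and the Gaussian decay give $|\tilde F_j|\le C$ and $\|\tilde F_j-\hat K\Xi\|\le Ch$, where the product with $\Xi$ is pointwise. Now write

$$
\hat K\Xi-P=(\hat K-P)\Xi-P(1-\Xi).
$$

The first term has norm at most $\theta_0$. The second is small by the lower bound on $\tilde\omega_j$ and the decay of $\psi$ and $\psi^\dagger$. For small $h$, and then small $\varepsilon$,

$$
\|\tilde F_j-P\|\le2\theta_0. \tag{C8}
$$

We also need a sharper estimate in one direction. Let $l_j=e^{\gamma_j|z|}\psi^\dagger$. Since $\psi^\dagger\hat K=\psi^\dagger$, Eq. (C7) gives

$$
\|l_{j+1}\tilde F_j-l_j\|_{L^1}\le Ce_j. \tag{C9}
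$$

Indeed, $|e^{\omega_j}-1|\le Ce_j|z|e^{Ch|z|}$, and for small $h$ the decay of $\psi^\dagger$ absorbs all growing factors. The cutoffs contribute an amount that is exponentially small in $h/\varepsilon$, and hence less than $\varepsilon\le e_j$.

### 3. Positivity of the remaining trace

In this step $C_P$ denotes constants that depend only on $P$. Define

$$
v_1=\psi,\qquad a_j=\psi^\dagger\tilde F_jv_j,\qquad v_{j+1}=\tilde F_jv_j/a_j .
$$

By Eq. (C8) and induction, $\psi^\dagger v_j=1$ and $|a_j-1|+\|v_j-\psi\|_\infty\le C_P\theta_0$. Decompose

$$
\frac{\tilde F_{j-1}\cdots\tilde F_1}{a_{j-1}\cdots a_1}=v_j\otimes b_j+\mathcal R_j,\qquad \psi^\dagger\mathcal R_j=0,
$$

starting with $b_1=\psi^\dagger$ and $\mathcal R_1=1-P$. Since $\tilde F_j\mathcal R_j=(\tilde F_j-P)\mathcal R_j$, the operator norms satisfy

$$
\|\mathcal R_{j+1}\|+\|b_{j+1}-b_j\|\le C_P\theta_0\|\mathcal R_j\|.
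$$

For small $\theta_0$ it follows that $\|\mathcal R_j\|\le C_P2^{-j}$ and $\|b_j-\psi^\dagger\|\le C_P\theta_0$. The kernels are bounded and supported in $|z|\le Qh/\varepsilon$. Therefore

$$
\frac{\Theta}{a_1\cdots a_{M-2}}=b_{M-1}\tilde F_0\tilde F_{M-1}v_{M-1}+O(\varepsilon^{-1}2^{-M})\ge\frac12 .
$$

By Eq. (C9), $a_j\,l_{j+1}v_{j+1}=l_jv_j+O(e_j)$, and $l_jv_j=1+O(h)$. Multiplying these relations and using $\sum e_j\le CkT$ gives

$$
\Theta(y)\ge\tfrac18e^{-CkT}>0 \tag{C10}
$$

for *every* regular chain of foot points. There is thus no cancellation in Eq. (C6), and we may restrict the integral to any subset.

### 4. Integrating near a good loop

By Lemma A(iii), take a smooth loop $x$ on $\Gamma$, with $k$ as large as desired, such that

$$
\int(|\dot x|^2-v_*^2)\,dt\le\min(h,\delta_1).
$$

Its excess in each window is at most $h$. Using the function $\Phi$ for infinite penalties, with Lipschitz constant $L$, we obtain in each window

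$$
\int|\dot x|^2\le(v_*^2+1+L)h+L\int|\dot x| .
$$

Hence $\int|\dot x|^2\le C_\Gamma h$ in each window, where $C_\Gamma$ depends only on the protocol.

Choose smooth isometries $O_t:\mathbb R^{d-1}\to T_{x(t)}\Gamma_t$ for $0\le t\le kT$. Parametrize $y_j$ as the foot point of $x(t_j)+O_{t_j}\xi_j$, with $\xi_M=O_{kT}^{-1}O_0\xi_0$. Put $w_j=(\xi_{j+1}-\xi_j)/\varepsilon$. Restrict the integral to

$$
|\xi_0|\le\varepsilon,\qquad |\xi_j|\le r,\qquad \sum|w_j|^2\le4d\tau N\ \text{ in each window}.
$$

With constants that now depend on the loop,

$$
\nu_j=\tau\dot x(t_j)+O_{t_j}w_j+O(r+\varepsilon)(1+|w_j|).
$$

For small $r$ these chains are regular, provided $Q$ was chosen large in terms of $C_\Gamma$ and $\tau_0$. Summation by parts gives $\sum\dot x(t_j)\cdot O_{t_j}w_j=O(r/\varepsilon)$. Therefore

$$
\sum\frac{|\nu_j|^2}{4\tau}\le\sum\frac{|w_j|^2}{4\tau}+\frac1\varepsilon\Big(\frac14\int|\dot x|^2dt+O(r)+o(1)\Big).
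$$

The Jacobians contribute a factor $e^{O(r)/\varepsilon}$.

The Gaussian weight of the $\xi_j$ is that of a Brownian bridge with diffusion coefficient $\varepsilon$. Its total mass for $|\xi_0|\le\varepsilon$ is bounded below by a power of $\varepsilon$. The other two restrictions have probability tending to one: the bridge has size $O(\sqrt\varepsilon)$, and the law of large numbers applies in each window.

Let $\varepsilon\to0$ and then $r\to0$ in Eqs. (C6) and (C10). This gives

$$
\liminf\varepsilon\log I\ge\sigma kT-\frac14\int|\dot x|^2dt\ge\Lambda kT-\frac14\min(h,\delta_1).
$$

So $I$ dominates the error in Eq. (C5). This proves Eq. (C2) and Theorem 1(b). ∎

## Appendix D: A single species

We prove Theorem 1(c). For $n=1$ every step has $B\ge e^{-a\tau}>0$. Moreover $\psi^\dagger$ is proportional to the ground state $\psi$, which has no zeros. The identity $K_\tau=K_{\tau-1}K_1$ and Lemma B1 show that $e^{-\sigma\tau}K_\tau\to P$ uniformly as kernels. Hence $K_\tau\ge c_1e^{\sigma\tau}$ for $|z|,|z'|\le1$ and large $\tau$, with $c_1>0$ independent of $\tau$.

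Let $x$ be any loop with $k$ periods. For small $\eta$ take a smooth loop $\tilde x$ with $\|\tilde x-x\|_{H^1}=o(\eta)$. Move $\tilde x$ along the normals so that its value of $\rho$ becomes $\chi(\rho)$. Here $\chi$ is smooth, vanishes on $[-\eta,\eta]$, is the identity outside $[-2\eta,2\eta]$, and satisfies $0\le\chi'\le3$. The resulting loops $x^\eta$ converge to $x$ in $H^1$, because $\frac d{dt}\rho(x(t),t)=0$ almost everywhere on the set where $\rho(x(t),t)=0$.

Restrict each node in the trace to the ball of radius $\varepsilon$ about $x^\eta(t_j)$. For small $\varepsilon$ there are three kinds of steps.

* If a step contains a time with $\rho(x(t),t)=0$, then $|z|,|z'|\le1$, and Eq. (B2) gives $B\ge\frac12c_1e^{\sigma\tau}$.
* If it contains a time with $\pm\rho(x(t),t)\ge4\eta$, then $B\ge\frac12e^{-\mu_\pm\tau}$.
* The other steps lie in $\{t:0<|\rho(x(t),t)|<4\eta\}$, whose measure tends to zero with $\eta$. There we use $B\ge e^{-a\tau}$.

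The Gaussian factor of a step, integrated over one ball, is at least

$$
C_\eta^{-1}\tau^{-d/2}\exp\Big(-\frac1{4\varepsilon}\int_{t_j}^{t_{j+1}}|\dot x^\eta|^2dt\Big).
$$

All prefactors together change $\varepsilon\log\operatorname{tr}Z^k$ by $O(kT\log\tau/\tau)$. Let $\varepsilon\to0$, then $\tau\to\infty$, and then $\eta\to0$. We obtain

$$
\liminf_{\varepsilon\to0}\varepsilon\log\operatorname{tr}Z^k\ge\int_0^{kT}\big(m-\tfrac14|\dot x|^2\big)\,dt .
$$

Apply this to repetitions of $x$, use Eq. (C1), and take the supremum over loops. The result is $\liminf\lambda_\varepsilon\ge\bar\Lambda$, which together with part (a) proves the claim. ∎
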